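# Complementary Slackness for Privacy: Exact Distributed Convex Optimization with $(\epsilon,\delta)$-Private Inactive Constraints and a Tight Worst-Case Slack Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well constraint functions can be hidden when $m$ agents solve, exactly, a problem with $P$ shared inequality constraints. The problem is smooth and convex, its cost may be non-separable, and it satisfies the Slater condition with a known multiplier bound. We give a distributed algorithm whose last iterate converges to the optimal set at rate $O(1/\sqrt k)$ in cost and feasibility, while each constraint retains noise proportional to its slack at the optimum. A change of size $\Delta$ in a constraint function, measured in a norm set by a public dictionary, is $(\epsilon,\delta)$-differentially private over the infinite horizon whenever that slack is at least $96m(P+1)\Delta t/\epsilon$. Here $t=\ln(1+\frac{e^\epsilon-1}{2\delta})$ and $0<\delta\le\frac12$. The change need not vanish at the optimum, and the threshold contains no condition number. For $mP\ge4$, it is worst-case optimal up to an absolute constant among exact algorithms with independent private randomness whose messages and decisions are observed. For $m\ge4$, large $P$ and small $\epsilon+\delta$, the factor $mP$ remains necessary when decisions are hidden, the solution is unique and only one constraint is inactive.

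## I. Introduction

Shared inequality constraints describe capacities that many agents draw on together. In demand response, for example, there is one constraint per time slot, and a customer's constraint functions are its load profile [1], [2]. An algorithm must communicate about these functions in order to enforce the constraints, and this exposes them to an eavesdropper.

Differential privacy (DP) is usually paid for with accuracy. This is so for noisy distributed iterations [3]–[5] and for functional perturbation [6]. Centralized methods for private constraints likewise either allow violations [7]–[9] or tighten the constraints and lose optimality [10], [11]. Wang and Nedić [1], [12] set the goal of privacy together with convergence to the true optimum, and [1] poses it for constraint functions. Their adjacency relation, however, compares only functions that coincide near the optimum. It does not cover a change in the load that a customer actually draws.

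For inequality constraints one can hope for more, because the solution does not depend on a constraint that is inactive. The difficulty is that nobody knows in advance which constraints are inactive, and whatever is disclosed during the search stays disclosed. Consider minimizing $\theta x$ over $[0,1]$ subject to $x\ge c$, where $0<c<1$. Whether the constraint is active depends on the sign of $\theta$, however small $\theta$ is. Lowering all noise levels together until that sign is known would reveal $c$ almost exactly.

This paper shows that the search can be carried out with no dependence on conditioning. The idea is to lower the noise on a function only when its multiplier times its noise is a large share of the duality gap. Complementary slackness then certifies that the constraint is nearly active at the true optimum, even if the current iterate is far from it.

The contributions are as follows.

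1. We give a distributed algorithm for smooth convex problems with a known multiplier bound. For every noise realization, its last iterate has cost error and constraint violation $O(1/\sqrt k)$ (Theorem 1).
2. The noise amplitude on a constraint with optimal slack $s_p$ never falls below $s_p/(48m(P+1))$. Up to logarithms, $P$ can be replaced by the number of nearly active constraints (Theorem 2). This yields $(\epsilon,\delta)$-DP for bounded changes of inactive constraints. It also yields an explicit guarantee for bounded changes of costs and active constraints away from the optimal set (Theorem 3).
3. When decisions are observed, any algorithm that stays exact under constant shifts of a constraint needs slack of order $m\Delta t/\epsilon$ to hide them, on every instance (Theorem 4). The worst-case threshold is $\Theta(mP\Delta t/\epsilon)$ for $mP\ge4$ (Corollary 1).
4. For $m\ge4$, large $P$ and small $\epsilon+\delta$, slack of order $mP\Delta/(\epsilon+\delta)$ can be needed merely to locate a single inactive constraint, even with hidden decisions (Theorem 5). The construction uses a non-separable cost.

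The lower bounds apply to arbitrary interactive algorithms with independent private randomness and observed messages.

Several ingredients are known. Privacy guarantees that depend on the instance appear in [13], [14], and gradual noise reduction in [15]. We use functional perturbation [6], truncated Laplace noise with constraint tightening [10], [16], and conditional gradient steps on a smoothed penalty [17], [18]. Weighting errors by dual variables is a principle of adaptive finite elements [19]. Zheng et al. [20] sample the unknown constraints of a linear program adaptively, with bounds in terms of gaps along their algorithm's path rather than slacks at the optimum.

Sec. II states the model and Sec. III the algorithm. Secs. IV and V prove convergence and privacy. Sec. VI proves the lower bounds, and Sec. VII concludes.

**Notations:** We write $[m]=\{1,\dots,m\}$ and $[z]_+=\max\{z,0\}$, and $e_p$ is the $p$th unit vector. A superscript $k$ counts iterations. Unless stated otherwise, $\epsilon>0$, $0<\delta\le\frac12$, and
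$$t=\ln\Big(1+\frac{e^\epsilon-1}{2\delta}\Big)\ge\epsilon .$$
Two laws are *$(\epsilon,\delta)$-close* if $Q(O)\le e^\epsilon Q'(O)+\delta$ and $Q'(O)\le e^\epsilon Q(O)+\delta$ for all events $O$. Their total variation distance is then at most $1-e^{-\epsilon}+\delta\le\epsilon+\delta$.

## II. Problem Formulation and Preliminaries

### A. Problem Formulation

Agent $i\in[m]$ chooses $x_i\in\mathcal X_i\subset\mathbb R^d$. It privately holds a map $f_i$ into $\mathbb R^M$ and scalar functions $g_{i1},\dots,g_{iP}$. With $\mathcal X=\prod_i\mathcal X_i$, the problem $\mathcal P$ is
$$\min_{x\in\mathcal X}\ J(x)=F\Big(\sum_i f_i(x_i)\Big)\quad\text{s.t.}\quad G_p(x)=\sum_i g_{ip}(x_i)\le0,\quad p\in[P].\tag{1}$$
We give the cost the index $0$, writing $G_0=J$, $h_{i0}=f_i$ and $h_{ip}=g_{ip}$.

**Assumption 1.** Each $\mathcal X_i$ is nonempty, compact and convex, with diameter at most $R$. The functions $J$ and $g_{ip}$ are convex. Each $h_{ip}$ has a Lipschitz Jacobian on $\mathcal X_i$, and $\|\nabla f_i\|\le L_f$. On $\mathbb R^M$, the gradient $\nabla F$ is $L_F'$-Lipschitz and bounded by $L_F>0$.

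**Assumption 2.** The Slater condition holds, and the agents know a number $D\ge\|\lambda^*\|_1+1$ for some dual optimal $\lambda^*$.

**Assumption 3.** The communication graph is undirected and connected.

These are essentially the assumptions of [1], except that we require Lipschitz Jacobians for the individual $f_i$. The graph, the sets $\mathcal X_i$, $F$, $D$, and bounds on the values, Jacobians and Lipschitz constants of the $h_{ip}$ are public. So are the dictionaries of Sec. II-C. A *class* is a set of problems satisfying Assumptions 1–3 with the same public data.

Let $J^*$ and $\mathcal X^*$ be the optimal value and the optimal set. We measure error by
$$E(x)=J(x)-J^*+D\max_{p\in[P]}[G_p(x)]_+ .$$
Duality gives $J(x)-J^*\ge-\|\lambda^*\|_1\max_{p\in[P]}[G_p(x)]_+$. Hence every violation is at most $E(x)$, we have $|J(x)-J^*|\le DE(x)$, and $E$ vanishes exactly on $\mathcal X^*$. The *slack* of constraint $p$ at $x^*\in\mathcal X^*$ is $s_p=-G_p(x^*)$.

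**Remark 1.** Lemma 9 of [1] states that all slacks are zero at the computed solution. This fails, for instance, when $x^2$ is minimized over $[-1,1]$ subject to $x\le\frac12$. The proof there checks the norm bound of the dual set but not its sign constraint. We use no result of [1].

An *algorithm* is any procedure in which the agents take turns, in a fixed order, sending messages with values in standard Borel spaces. An agent's messages and decisions $x_i^k$ may depend on its own functions, earlier messages, public coins and its private random source. The private sources are independent, and public coins count as messages. An algorithm is *exact* on a problem if $\operatorname{dist}(x^k,\mathcal X^*)\to0$ in probability.

### B. Preliminaries

The first lemma is a form of the truncated Laplace mechanism [10], [16].

**Lemma 1.** *Let $\zeta=(\zeta_j)$ be countably many independent variables with density proportional to $e^{-t|z|}$ on $[-1,1]$. If $v$ is deterministic and $\|v\|_1\le\epsilon/t$, then the laws of $\zeta$ and $\zeta+v$ are $(\epsilon,\delta)$-close.*

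*Proof.* Since $|v_j|\le1$, the event $\zeta_j-v_j\notin[-1,1]$ has probability $(e^{t|v_j|}-1)/(2(e^t-1))$. The union $B$ of these events has probability at most $(e^\epsilon-1)/(2(e^t-1))=\delta$. Outside the $j$th event, the density of $\zeta_j$ is at most $e^{t|v_j|}$ times that of $\zeta_j+v_j$. Thus $\mathbb P(\{\zeta\in O\}\setminus B)\le e^\epsilon\mathbb P(\zeta+v\in O)$ for cylinder sets $O$, and for all $O$ by the monotone class theorem. For the reverse inequality, translate $O$ and replace $v$ by $-v$. ∎

The second is the rectangle property of communication protocols; see, e.g., [21].

**Lemma 2.** *Let the data $a_i$ of each agent range over a finite set. For any algorithm, the first $k$ messages $o^{1:k}$ have a density of the form $\prod_i\pi_i^k(a_i;o^{1:k})$ with respect to a measure that does not depend on the data.*

*Proof.* By induction, the private sources stay independent given the messages, and the conditional law of each depends on the data only through its owner's. So the conditional law of the next message depends only on earlier messages and the sender's data. Take its density with respect to the average of these laws over the sender's possible data, and collect the factors by sender. ∎

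### C. On Differential Privacy

To measure a change in $h_{ip}$, fix a public *dictionary*. This is a finite or countable family $\{\phi_{ipj}\}_j$ of maps with the same codomain as $h_{ip}$. We assume that their $C^{1,1}$ norms on $\mathcal X_i$ are summable, and we scale them so that
$$\sum_j\|\phi_{ipj}(u)+\nabla\phi_{ipj}(u)(u'-u)\|\le1\qquad\text{for all }u,u'\in\mathcal X_i.\tag{2}$$
For $S\subseteq\mathcal X_i$, let $\|\varphi\|_S$ be the least $\|c\|_1$ such that $\sum_jc_j\phi_{ipj}$ and $\varphi$ have the same values and Jacobians on $S$. It is infinite if no such $c$ exists, and otherwise attained, by weak-* compactness. In particular $\|\varphi\|_\emptyset=0$.

With the dictionary $\{1\}$, a constant $c$ has norm $|c|$, which is the usual model of a private demand. With the coordinate functions on a probability simplex, $c^Tx_i$ has norm $\|c\|_1$. A trigonometric system with suitable polynomially decaying weights gives every $C^\infty$ function a finite norm.

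**Definition 1.** Two problems in a class are *$(\Delta,s)$-adjacent* if they differ in a single function $g_{ip}$, with $\|g_{ip}'-g_{ip}\|_{\mathcal X_i}\le\Delta$, and constraint $p$ has slack at least $s$ at some optimal solution of one of them.

**Definition 2.** Two problems are *$(\epsilon,\delta)$-indistinguishable* under an algorithm if the laws of their infinite observation sequences are $(\epsilon,\delta)$-close. The algorithm *protects slack $s$* if this holds for all $(\Delta,s)$-adjacent pairs.

The observation always contains all messages. Each theorem says whether it also contains the decisions.

## III. Distributed Optimization with Multiplier-Guided Noise Reduction

Let $\nu_\ell=2^{-\ell}\nu_0$ for $\ell\ge0$. The *level-$\ell$ copy* of $h_{ip}$ is
$$h_{ip}+\nu_\ell\sum_j\zeta_{ip\ell j}\,\phi_{ipj},\tag{3}$$
where agent $i$ draws the coefficients once, independently, from the density in Lemma 1. Put
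$$c_0=m(3L_F+mL_F'L_fR),\qquad c_p=m\ \ (p\in[P]),\qquad\omega_\ell=(\ell+1)(\ell+2).$$
Using the public bounds, choose $\nu_0>0$ so that
$$E(x)\le c_0\nu_0,\qquad|G_p(x')|+E(x)/D\le m\nu_0\tag{4}$$
for all $x,x'\in\mathcal X$, all $p\in[P]$ and all problems in the class.

The agents share a smoothing parameter $\mu\in(0,1]$ and a level $\ell_p$ for each $p\in\{0,\dots,P\}$. A tilde means that each $h_{ip}$ is replaced by its level-$\ell_p$ copy. With $b_p=c_p\nu_{\ell_p}$, define
$$\Phi(x)=\tilde G_0(x)+3b_0+\mu\ln\Big(1+\sum_{p=1}^Pe^{D(\tilde G_p(x)+3b_p)/\mu}\Big).$$
Then $\nabla\Phi=\sum_{p=0}^P\lambda_p\nabla\tilde G_p$, where
$$\lambda_0=1,\qquad\lambda_p=\frac{D\,e^{D(\tilde G_p(x)+3b_p)/\mu}}{1+\sum_{q=1}^Pe^{D(\tilde G_q(x)+3b_q)/\mu}}\in(0,D).\tag{5}$$
The copies have uniformly bounded $C^{1,1}$ norms, and the smoothed maximum has a $(1/\mu)$-Lipschitz gradient. So there is a public constant $C_\Phi>0$ with
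$$\Phi(x+\theta(x'-x))\le\Phi(x)+\theta\langle\nabla\Phi(x),x'-x\rangle+\frac{\theta^2C_\Phi}{2\mu}\tag{6}$$
for all $x,x'\in\mathcal X$, $\theta\in[0,1]$, levels and noise values.

---

**Algorithm 1: Exact distributed optimization with private inactive constraints**

Start from a public $x\in\mathcal X$, with $\mu=1$ and all $\ell_p=0$. Ties are broken by a fixed rule.

**for** $k=0,1,\dots$ **do**

a) The agents compute $\sum_i\tilde f_i(x_i)$ and $\tilde G_1(x),\dots,\tilde G_P(x)$ by summing along a spanning tree. Each forms $\lambda$ by (5).

b) Agent $i$ finds the least-norm minimizer $\alpha_i$ of $\langle\nabla_{x_i}\Phi(x),\cdot\rangle$ over $\mathcal X_i$. A second summation gives $\gamma=\sum_i\langle\nabla_{x_i}\Phi(x),x_i-\alpha_i\rangle$.

c) Define the weights $w_p=\lambda_pb_p$ and $W=\sum_{p=0}^Pw_p$. All agents act on the largest of the three terms of
$$\Gamma=\gamma+\mu\ln(P+1)+4W.$$

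- If it is $\gamma$, *descend*: $x_i\leftarrow x_i+\min\{1,\gamma\mu/C_\Phi\}(\alpha_i-x_i)$.
- If it is $\mu\ln(P+1)$, halve $\mu$.
- If it is $4W$, *refine*. Call $p$ heavy if $w_p\ge W/(2(P+1))$. Take the least $\ell$ such that the heavy indices at level $\ell$ have total weight at least $W/(2\omega_\ell)$. Increase $\ell_p$ by one for the heaviest of them.

**end**

---

The level $\ell$ exists because the heavy indices carry more than half of $W$ and $\sum_\ell1/\omega_\ell=1$. Each message has at most $M+P$ entries. The algorithm knows neither the slacks nor $\Delta$.

## IV. Convergence to the Optimal Set

All statements in this section hold for every realization of the noise. The copies need not be convex, so we work with their linearizations.

**Lemma 3.** *For $0\le p\le P$ and $x,x'\in\mathcal X$,*
$$|\tilde G_p(x)-G_p(x)|\le b_p,\qquad\tilde G_p(x)+\langle\nabla\tilde G_p(x),x'-x\rangle\le G_p(x')+b_p .$$

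*Proof.* By convexity of $G_p$, it suffices to show that the linearizations of $\tilde G_p$ and $G_p$ at $x$ differ by at most $b_p$ on $\mathcal X$. For $p\ge1$ this follows from (2).

For $p=0$, let $\nu=\nu_{\ell_0}$ and $\xi_i=\tilde f_i-f_i$. By (2), $\|\xi_i(x_i)\|\le\nu$ and $\|\nabla\xi_i(x_i)(x_i'-x_i)\|\le2\nu$. With $y=\sum_if_i(x_i)$ and $\tilde y=\sum_i\tilde f_i(x_i)$, the difference is
$$F(\tilde y)-F(y)+\Big\langle\nabla F(\tilde y),\sum_i\nabla\xi_i(x_i)(x_i'-x_i)\Big\rangle+\Big\langle\nabla F(\tilde y)-\nabla F(y),\sum_i\nabla f_i(x_i)(x_i'-x_i)\Big\rangle .$$
Its magnitude is at most $L_Fm\nu+2L_Fm\nu+L_F'm^2L_fR\nu=b_0$. ∎

Let $\Phi^k$ be the value of $\Phi$ at the start of iteration $k$.

**Lemma 4.** *The sequence $\Phi^k$ is nonincreasing, and $E(x^k)\le\Phi^k-J^*$. For every $x^*\in\mathcal X^*$, with slacks $s_p$,*
$$\Phi^k-J^*+\sum_{p=1}^P\lambda_p^ks_p\le\Gamma^k.\tag{7}$$

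*Proof.* With $z_0=0$, the quantity $\mu\ln\sum_{p=0}^Pe^{z_p/\mu}$ is the maximum over probability vectors $\pi$ of $\langle\pi,z\rangle+\mu\operatorname{Ent}(\pi)$, where the entropy lies in $[0,\ln(P+1)]$. It is therefore at least $\max_pz_p$, and nondecreasing in $z$ and $\mu$. By Lemma 3,
$$G_p+2b_p\le\tilde G_p+3b_p\le G_p+4b_p .$$
The left inequality gives $E(x^k)\le\Phi^k-J^*$. The two together show that halving $b_p$ cannot increase $\tilde G_p+3b_p$. Hence neither refining nor halving $\mu$ increases $\Phi$. By (6), a descent lowers $\Phi$ by at least
$$\min\{\gamma/2,\ \gamma^2\mu/(2C_\Phi)\}.\tag{8}$$

The maximizing vector has $\pi_p=\lambda_p/D$ for $p\ge1$. Using Lemma 3 with $x'=x^*$,
$$\begin{aligned}\Phi(x)&\le\sum_{p=0}^P\lambda_p(\tilde G_p(x)+3b_p)+\mu\ln(P+1)\\&\le\sum_{p=0}^P\lambda_pG_p(x^*)+\langle\nabla\Phi(x),x-x^*\rangle+4W+\mu\ln(P+1).\end{aligned}$$
The last sum equals $J^*-\sum_{p\ge1}\lambda_ps_p$, and the inner product is at most $\gamma$. ∎

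**Theorem 1.** *Under Assumptions 1–3, Algorithm 1 satisfies $E(x^k)\le C/\sqrt k$ for all $k\ge1$ and all noise realizations, where $C$ depends only on the public data. In particular, $\operatorname{dist}(x^k,\mathcal X^*)\to0$.*

*Proof.* For $\eta\in(0,1]$, let $k(\eta)$ be the first iteration with $\Gamma^k\le\eta$. Before it, the term acted on exceeds $\eta/3$. Consequently $\mu\ge\eta/(6\ln(P+1))$ throughout that period. A refinement of $p$ in that period requires
$$\eta<12W\le24(P+1)Dc_p\nu_{\ell_p}.$$
So there are only $O(\log(2/\eta))$ halvings and refinements before $k(\eta)$.

By (8), each descent before $k(\eta)$ lowers $\Phi$ by at least $c\eta^3$, for a public $c>0$. Since $\Phi^k\ge J^*$ and $\Phi^0-J^*$ has a public bound, $k(\eta)$ is finite and $k(1)=O(1)$.

For $\eta\le\frac12$, Lemma 4 gives $\Phi^k-J^*\le2\eta$ from iteration $k(2\eta)$ on. Hence at most $2/(c\eta^2)$ descents occur between $k(2\eta)$ and $k(\eta)$. Summing over dyadic $\eta$ gives $k(\eta)=O(\eta^{-2})$, and $E(x^k)\le\eta$ for all $k\ge k(\eta)$. The last claim follows because $E$ is continuous and $\mathcal X$ is compact. ∎

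**Remark 2.** If the solution is unique, the iterates converge to it. Otherwise we prove only convergence to the set $\mathcal X^*$.

## V. Algorithm 1 Ensures $(\epsilon,\delta)$-Differential Privacy

Fix any $x^*\in\mathcal X^*$. For a constraint with $s_p>0$, let $n_p$ be the least integer $n\ge1$ such that fewer than $n$ constraints have slack below $s_p/n$. Define
$$\Lambda_p=\log_2\frac{96m(P+1)\nu_0}{s_p},\qquad\kappa_p=\min\{P+1,\ 2\Lambda_p^2n_p\}.$$
For example, if $a$ constraints are active and all others have slack at least $s_p/(a+1)$, then $n_p=a+1$.

**Theorem 2.** *Under Assumptions 1–3, for every noise realization, Algorithm 1 uses index $p$ at level $\ell$ at an iterate $x$ only if*
$$\nu_\ell\ge\frac{E(x)}{48(P+1)c_0}\quad(p=0),\qquad\nu_\ell\ge\frac{s_p+E(x)/D}{48(P+1)m}\quad(p\ge1),\tag{9}$$
*and, when $p\ge1$ and $s_p>0$,*
$$\nu_\ell\ge\frac{s_p}{48\kappa_pm}.\tag{10}$$

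*Proof.* For $\ell=0$ these follow from (4). Consider an iteration $k$ that refines $p$ from level $\ell$ to $\ell+1$. Since $p$ is heavy,
$$\Gamma\le12W\le24(P+1)\lambda_pb_p .$$
All terms on the left of (7), counting $\Phi^k-J^*$ as one, are nonnegative. For $p=0$ we get $\Phi^k-J^*\le24(P+1)c_0\nu_\ell$. For $p\ge1$, dividing by $\lambda_p\le D$ gives
$$\frac{\Phi^k-J^*}{D}+s_p\le24(P+1)m\nu_\ell.\tag{11}$$
Every later iterate has $E(x)\le\Phi^k-J^*$, and $\nu_\ell=2\nu_{\ell+1}$. This proves (9) for level $\ell+1$.

For (10), put $r=48\omega_\ell m\nu_\ell$. We claim that $s_p\le n_pr$. Suppose not. Then fewer than $n_p$ constraints have slack below $r$.

By (7), $\sum_{q\ge1}w_qs_q/b_q\le12W$. So the constraints at level $\ell$ with slack at least $r$ have total weight at most $W/(4\omega_\ell)$. The other heavy indices at level $\ell$ therefore have total weight at least $W/(4\omega_\ell)$. There are at most $n_p$ of them, counting index $0$. Hence $w_p\ge W/(4\omega_\ell n_p)$, and
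$$s_p\le12Wb_p/w_p\le n_pr,$$
a contradiction.

Finally, (11) gives $\ell+2\le\Lambda_p$, so $\omega_\ell\le\Lambda_p^2$. The claim becomes $s_p\le48(2\Lambda_p^2n_p)m\nu_{\ell+1}$. Together with (9), this is (10). ∎

Let $S_{ip\ell}$ be the set of blocks $x_i$ of the points $x\in\mathcal X$ that satisfy the conditions of Theorem 2 for $(p,\ell)$. These sets depend on $\mathcal P$ and $x^*$, but not on the noise.

**Theorem 3.** *Let $\mathcal P$ and $\mathcal P'$ belong to one class, and suppose that*
$$\sum_{i,p,\ell}\frac{\|h_{ip}'-h_{ip}\|_{S_{ip\ell}}}{\nu_\ell}\le\frac\epsilon t.\tag{12}$$
*Then they are $(\epsilon,\delta)$-indistinguishable under Algorithm 1, even if all decisions are observed. Condition (12) holds in each of the following cases.*

1. *Only functions of constraints with $s_p>0$ differ, and*
$$96\,mt\sum_{i}\sum_{p:\,s_p>0}\frac{\kappa_p\|g_{ip}'-g_{ip}\|_{\mathcal X_i}}{s_p}\le\epsilon .$$
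*In particular, Algorithm 1 protects slack $96m(P+1)\Delta t/\epsilon$ for every $\Delta>0$.*

2. *For some $\varrho>0$, the two problems have the same function values and Jacobians at all $x$ with $E(x)<\varrho$, and*
$$96(P+1)t\sum_i\Big(\frac{c_0\|f_i'-f_i\|_{\mathcal X_i}}{\varrho}+\sum_{p=1}^P\frac{m\|g_{ip}'-g_{ip}\|_{\mathcal X_i}}{s_p+\varrho/D}\Big)\le\epsilon .$$

*Proof.* For each $(i,p,\ell)$, take coefficients attaining the norm in (12) and divide them by $\nu_\ell$. This gives a deterministic array $v$ with $\|v\|_1\le\epsilon/t$. By (3), each copy in $\mathcal P$ with noise $\zeta$ has the same values and Jacobians on $S_{ip\ell}$ as the corresponding copy in $\mathcal P'$ with noise $\zeta-v$.

The steps of the algorithm are defined for any bounded noise array. By Theorem 2, the run on $(\mathcal P,\zeta)$ evaluates each copy only on $S_{ip\ell}$. By induction on $k$, the run on $(\mathcal P',\zeta-v)$ is identical to it. Thus the two observation laws are the images of the laws of $\zeta-v$ and $\zeta$ under one measurable map, and Lemma 1 applies.

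For the two cases, note that the sum of $1/\nu_\ell$ over levels with $\nu_\ell\ge\underline\nu$ is at most $2/\underline\nu$. In case 1, $S_{ip\ell}$ is empty unless (10) holds. In case 2, the difference vanishes on $S_{ip\ell}$ unless (9) holds with $\varrho$ in place of $E(x)$. ∎

**Remark 3.** Case 1 depends on the slack per agent, $s_p/m$. It involves neither $D$ nor any curvature constant, apart from the optional logarithm in $\kappa_p$. Case 2 concerns pairs of the kind studied in [1], since agreement near $\mathcal X^*$ gives some $\varrho>0$ by compactness. It requires the displayed size bound, and it gives approximate rather than pure DP.

## VI. The Slack Threshold Is Optimal

### A. A Bound for Every Instance

For $c\in\{0,\dots,N\}^m$, let $\mathcal P(p,c)$ be obtained from $\mathcal P$ by adding the constant $c_i\Delta$ to $g_{ip}$ for each $i$. The next proof combines Lemma 2 with a chain of neighboring problems, as used for a trusted curator in [10].

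**Theorem 4.** *Let $\mathcal S\subseteq[P]$, $\delta\ge0$, and let $N\ge1$ satisfy $\delta\sum_{j=0}^{N-1}e^{j\epsilon}\le\frac12$. Suppose that the problems $\mathcal P(p,c)$, $p\in\mathcal S$, lie in one class and that an algorithm with observed decisions is exact on them. Suppose also that $\mathcal P(p,je_i)$ and $\mathcal P(p,(j+1)e_i)$ are $(\epsilon,\delta)$-indistinguishable for all $p\in\mathcal S$, $i\in[m]$ and $0\le j<N$. Then $\mathcal P$ has an optimal solution at which every constraint in $\mathcal S$ has slack at least $mN\Delta/2$.*

*Proof.* Treat decisions as messages. Let $Q$ be the observation law for $\mathcal P$. For $I\subseteq[m]$, let $Q_{p,I}$ be the law for $\mathcal P(p,N\sum_{i\in I}e_i)$.

The likelihood ratio of $Q_{p,I}$ to $Q$ on the first $k$ messages converges $Q$-almost surely to the density $Z_{p,I}$ of the absolutely continuous part of $Q_{p,I}$. This follows from martingale convergence of both densities with respect to $(Q+Q_{p,I})/2$. By Lemma 2,
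$$Z_{p,I}=\prod_{i\in I}Z_{p,\{i\}}.$$

Up to a $Q$-null set, $\{Z_{p,\{i\}}=0\}$ is a $Q_{p,\{i\}}$-null set. Applying indistinguishability $N$ times gives $Q(Z_{p,\{i\}}=0)\le\frac12$. So the random set $I_p=\{i:Z_{p,\{i\}}>0\}$ satisfies $\mathbb E_Q|I_p|\ge m/2$.

On $\{I_p=I\}$ we have $Z_{p,I}>0$, so the restriction of $Q$ to this event is absolutely continuous with respect to $Q_{p,I}$. Under $Q_{p,I}$, exactness gives $[G_p(x^k)+|I|N\Delta]_+\to0$ in probability. Therefore $[G_p(x^k)+|I_p|N\Delta]_+\to0$ in $Q$-probability, and by boundedness
$$\limsup_k\mathbb E_QG_p(x^k)\le-mN\Delta/2 .$$
Let $\bar x$ be a cluster point of $\mathbb E_Qx^k$. It is optimal because $\mathcal X^*$ is closed and convex and $\mathbb E_Q\operatorname{dist}(x^k,\mathcal X^*)\to0$. Jensen's inequality gives $G_p(\bar x)\le-mN\Delta/2$ for all $p\in\mathcal S$. ∎

For $0<\delta\le\frac12$ one can take $N=\lfloor t/\epsilon\rfloor\ge t/(2\epsilon)$. Under the hypotheses of Theorem 4, slack $m\Delta t/(4\epsilon)$ is then necessary, and a constraint that is active at every solution cannot be protected. Algorithm 1, with the dictionary $\{1\}$, is within a factor $384\kappa_p$ of this bound.

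**Corollary 1.** *Let $mP\ge4$ and $\Delta>0$, with decisions observed. Let $s^\star$ be the infimum of the $s\ge0$ such that every class with $m$ agents and $P$ constraints has an exact algorithm protecting slack $s$. Then*
$$\frac18\cdot\frac{mP\Delta t}{\epsilon}\le s^\star\le192\cdot\frac{mP\Delta t}{\epsilon}.$$
*For $\delta=0$, no finite $s$ has this property.*

*Proof.* The upper bound follows from Theorems 1 and 3.

For the lower bound, take $N$ as in Theorem 4. Agent 1 chooses $v$ in the probability simplex of $\mathbb R^P$ and $z\in[0,mN\Delta+1]$. Let
$$J=z,\qquad g_{1p}=-(s+N\Delta)v_p-z .$$
The other agents have singleton decision sets and zero functions. All dictionaries are $\{1\}$, and the class consists of the problems $\mathcal P(p,c)$.

The largest value of $z$ gives a Slater point and is never optimal. Stationarity in $z$ then gives $\|\lambda^*\|_1\le1$, so $D=2$ is valid. In $\mathcal P(p,je_i)$, the point $(v,z)=(e_p,0)$ is optimal, and constraint $p$ has slack at least $s$ there. Hence Theorem 4 applies, with $\mathcal S=[P]$, to any exact algorithm that protects slack $s$.

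At every optimal solution of $\mathcal P$ the slacks sum to $s+N\Delta$. Thus
$$s\ge(mP/2-1)N\Delta\ge mPN\Delta/4 .$$
Take $N=\lfloor t/\epsilon\rfloor$ if $\delta>0$, and let $N$ be arbitrarily large if $\delta=0$. ∎

### B. The Cost of Finding the Inactive Constraint

In Corollary 1, the factor $P$ arises because many constraints compete for slack on a large optimal set. The next theorem removes that effect. An algorithm must disclose information about many constraints before it can tell which one is inactive.

**Theorem 5.** *There are absolute constants $c>0$ and $P_0$ with the following property. Let $m\ge4$, $P\ge P_0$, $\Delta>0$, and $\epsilon,\delta\ge0$ with $0<\epsilon+\delta\le1/400$. There is a class with affine constraints such that, for every algorithm exact on it, two of its problems satisfy all of the following.*

1. *They differ in a single $g_{ip}$, by a function of norm $\Delta$.*
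2. *They have the same unique solution, at which $p$ is the only inactive constraint.*
3. *In both, the slack of $p$ is at least $c\,mP\Delta/(\epsilon+\delta)$.*
4. *They are not $(\epsilon,\delta)$-indistinguishable, even if only messages are observed.*

*Proof.* We use $m'=4\lfloor m/4\rfloor$ agents and make the others trivial. Let $n=m'P/4$. The Appendix constructs a set of *good* matrices $a\in\{\pm1\}^{m'\times P}$, with labels $\psi(a)\in[P]$, any two of which differ in more than $n/200$ entries.

Agent $i$ chooses $u_i\in[-1,1]^P$, and agent 1 also chooses $v\in[0,1]^P$. The $f_i$ embed these variables in disjoint coordinates, so that $\sum_if_i=(u,v)$. Let $F$ be the Moreau envelope of the distance to
$$\mathcal K=\operatorname{conv}\{(a,e_{\psi(a)}):a\text{ good}\}.$$
This function is convex and nonnegative, has a bounded Lipschitz gradient, and vanishes exactly on $\mathcal K$.

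Put $N=\lfloor1/(400(\epsilon+\delta))\rfloor$ and $A=N\Delta/2$. Agent $i$ privately holds row $i$ of a matrix $\theta\in[-1,1]^{m'\times P}$, and
$$G_p(u,v)=A\Big(\sum_{i=1}^{m'}(1-\theta_{ip}u_{ip})-\frac n{200}v_p\Big).$$
The dictionary for $(i,p)$ is $\{u_{ip}\}$. The class consists of those $\theta$ that agree with some good $a$, except possibly in one entry of column $\psi(a)$.

Fix such a $\theta$, write $h=\psi(a)$, and let $P_0>1600$. At $(a,e_h)$ we have $J=0$, $G_p=0$ for $p\ne h$, and
$$G_h\le A(2-n/200)\le-An/400 .$$
So this point is optimal. The point $(a,\mathbf 1)$ is strictly feasible, and $\lambda^*=0$ is dual optimal, so Assumption 2 holds with $D=1$.

Every optimal point lies in $\mathcal K$. The affine function $\sum_{p\in[P]\setminus\{h\}}G_p$ is zero at $(a,e_h)$. At every other generator of $\mathcal K$ it is at least
$$A\big(2(n/200-m')-n/200\big)>0 .$$
Hence $(a,e_h)$ is the only feasible point of $\mathcal K$, and the solution is unique. Its slack is at least $An/400$, which has the claimed order.

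Now take an exact algorithm. There are finitely many good matrices, so at some fixed iteration the largest coordinate of $v$ identifies $\psi(a)$ with probability at least $0.99$, for every good $a$. By Lemma 6, there are a good $a$ and an entry in column $\psi(a)$ whose sign change moves the law of the messages by at least $1/200$ in total variation.

Perform this sign change in $N$ equal steps. Each step stays in the class and changes $g_{ip}$ by $\pm\Delta u_{ip}$. If all $N$ consecutive pairs were $(\epsilon,\delta)$-indistinguishable, the total distance would be at most $N(\epsilon+\delta)\le1/400$, a contradiction. ∎

## VII. Conclusions

For smooth convex problems with a known multiplier bound, exact convergence is compatible with approximate DP for constraints with enough slack, including their values at the solution. Reducing noise according to the multipliers achieves this without knowledge of the active set or of any condition number. With observed decisions and $mP\ge4$, the slack required is $\Theta(mP\Delta t/\epsilon)$ in the worst case. Theorem 5 shows that the search alone can force the factor $mP$. Its construction uses a non-separable cost, and we have not determined the optimal factor for separable costs with a unique solution.

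## Appendix

Split the $m'$ agents into four equal groups. A matrix $a\in\{\pm1\}^{m'\times P}$ then consists of four blocks $a_1,\dots,a_4$ of $n\ge P$ bits each. Here $i$ and $j$ index groups. Throughout, $P_0$ is a sufficiently large absolute constant.

Identify each block with an element of the field $\mathbb F=\mathrm{GF}(2^n)$, so that changing one sign adds a basis vector. Let $r=\lfloor n/8\rfloor$, fix a surjective $\mathbb F_2$-linear map $L:\mathbb F\to\mathbb F_2^r$, and identify $[P]$ with a subset of $\mathbb F_2^r$. Define
$$q(a)=\sum_{i<j}a_ia_j,\qquad\psi=L\circ q,\qquad\rho_p(a)=2^r\,\mathbf 1\{\psi(a)=p\}.$$
Call $a$ *good* if $\psi(a)\in[P]$ and no other $a'$ with $\psi(a')\in[P]$ lies within Hamming distance $n/200$ of it. Put
$$K=2^{n/4},\qquad\eta=2^{-n/8},\qquad\eta'=4n2^{-n/16}.$$
Under $\mathbb P$ and $\mathbb E$, the matrix $a$ is uniform on all sign matrices.

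**Lemma 5.** *Let $p\in[P]$.*

1. *Fix any two blocks, and call the other two $y$ and $z$. If $U,V:\mathbb F\to[0,K]$ have means at most $1$, then $|\mathbb E_{y,z}[(\rho_p-1)U(y)V(z)]|\le\eta$. In particular, $|\mathbb E\rho_p-1|\le\eta$.*
2. *$\mathbb E[\rho_p\mathbf 1\{a\text{ is not good}\}]\le\eta'$.*

*Proof.* We have $\rho_p-1=\sum_{\chi\ne1}\chi(p)\chi(\psi(a))$, where $\chi$ ranges over the characters of $\mathbb F_2^r$. With two blocks fixed, $\chi(\psi(a))$ equals $\chi(L(yz))$ times a sign depending on $y$ and a sign depending on $z$. For $\chi\ne1$, the sign matrix $[\chi(L(yz))]_{y,z}$ has orthogonal rows, so its norm is $2^{n/2}$. Hence, for all real $U,V$ (Lindsey's lemma),
$$|\mathbb E_{y,z}[\chi(\psi(a))U(y)V(z)]|\le2^{-n/2}(\mathbb EU^2\,\mathbb EV^2)^{1/2}.\tag{13}$$
In part 1 both second moments are at most $K$, and $2^r2^{-n/2}K\le\eta$.

For part 2, fix a nonzero $e=(e_1,\dots,e_4)\in\mathbb F^4$. Then $q(a+e)=q(a)+B(a)+q(e)$, where $B(a)=\sum_ia_i\sum_{j\ne i}e_j$. The linear form $B$ is nonzero. Otherwise every $e_i$ would equal $\sum_je_j$, which would then be $4e_1=0$. Thus $B(a)$ is uniform on $\mathbb F$.

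Expand $\mathbb P(\psi(a)=p,\ \psi(a+e)=p')$ over pairs of characters $(\chi,\chi')$. The pair $(1,1)$ contributes $2^{-2r}$. Pairs with $\chi=\chi'\ne1$ contribute zero, because $B(a)$ is uniform. Pairs with $\chi\ne\chi'$ contribute at most $2^{-n/2}$ in total, by (13) applied to $\chi\chi'$ with sign-valued $U,V$. So the probability is at most $2\cdot2^{-2r}$.

A ball of radius $n/200$ in the $4n$-cube has at most $2^{4nH_2(1/800)}\le2^{n/16}$ points, where $H_2$ is the binary entropy. A union bound over $e$ and $p'$ bounds the expectation by $2P2^{n/16-r}\le\eta'$. ∎

The next lemma turns small discrepancy into disclosure of information, in the spirit of [22]. The additional point is that the disclosure occurs in the particular column $\psi(a)$. We use the edge-isoperimetric inequality [23]: at least $|S|\log_2(2^n/|S|)$ edges leave any nonempty subset $S$ of the $n$-cube.

**Lemma 6.** *Suppose that, after $T$ messages, group 1 makes a private guess $\hat p$ that equals $\psi(a)$ with probability at least $0.99$ for every good $a$. Then for some good $a$, changing one sign in column $\psi(a)$ moves the law of $o^{1:T}$ by at least $1/200$ in total variation.*

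*Proof.* The agents' rules are local, so we may run them on a uniform $a$, extending them arbitrarily where they are undefined. By Lemma 2, the four blocks are independent given $o^{1:k}$. Let $\beta_j^k$ be the conditional density of $a_j$ relative to the uniform law, and define
$$\tau_j=\min\{k:\beta_j^k(a_j)>K\},\qquad\sigma_i=\min\Big\{T,\ \min_{j\ne i}\tau_j\Big\}.$$
A message changes only the conditional density of the sender's group. Hence the finite $\tau_j$ are distinct.

*Step 1: up to time $\sigma_i$, the label has almost no effect.* We claim that for every $p$ and every $[0,1]$-valued function $Y$ of $(a_i,\sigma_i,o^{1:\sigma_i})$,
$$|\mathbb E[(\rho_p-1)Y]|\le4\eta.\tag{14}$$
Let $j,j',j''$ be the groups other than $i$, and consider the event $\{\tau_j=k<\min(\tau_{j'},\tau_{j''})\}$ with $k\le T$. Condition on $(a_i,a_j,o^{1:k})$ and apply Lemma 5(1) with
$$U=\beta_{j'}^k\mathbf 1\{\tau_{j'}>k\},\qquad V=\beta_{j''}^k\mathbf 1\{\tau_{j''}>k\}.$$
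This event contributes at most $\eta\,\mathbb P(\tau_j=k)$ in magnitude. Summing over $j$ and $k$ gives $3\eta$. The remaining event, on which all three times exceed $T$, contributes at most $\eta$ in the same way.

*Step 2: some group discloses a lot.* Let $\mathcal N$ be the event that all four $\tau_j$ exceed $T$. Given $a$ and the messages, the law of $\hat p$ depends only on $(a_1,o^{1:T})$. Conditioning on $(a_1,a_2,o^{1:T})$ and using Lemma 5,
$$\mathbb P(\mathcal N,\ \hat p\ne p)\le\eta+\mathbb E[\rho_p\mathbf 1\{\hat p\ne p\}]\le\eta+0.01(1+\eta)+\eta'.$$
Choose $p$ with $\mathbb P(\hat p=p)\le1/P$. It follows that $\mathbb P(\mathcal N)\le1/5$. Hence some group $i$ has $\mathbb P(\tau_i\le\sigma_i)\ge1/5$. Fix this $i$ and write $\beta=\beta_i^{\sigma_i}$.

The process $1/\beta_i^k(a_i)$ is a supermartingale for the filtration generated by $(a,o^{1:k})$. Indeed, when group $i$ speaks, it is multiplied by the ratio of the predictive density of the message to its density given $a_i$, and this ratio has conditional mean at most one. Optional stopping and Markov's inequality give
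$$\mathbb P\big(\tau_i\le\sigma_i,\ \beta(a_i)\le\sqrt K\big)\le K^{-1/2}.$$
Therefore $\mathbb P(\beta(a_i)>\sqrt K)\ge1/6$.

*Step 3: some single bit is exposed.* For each of the $n$ basis vectors $e$, let
$$Y_e=\big[1-\beta(a_i+e)/\beta(a_i)\big]_+ .$$
The event $\{\sigma_i=k\}$ depends only on $o^{1:k}$ and the other blocks. So $a_i$ has density $\beta$ given $(\sigma_i,o^{1:\sigma_i})$, and the conditional mean of $\sum_eY_e$ is
$$2^{-n}\sum_{y\in\mathbb F}\sum_e[\beta(y)-\beta(y+e)]_+=2^{-n}\int_0^\infty\#\{\text{edges leaving }\{\beta>z\}\}\,dz .$$
The set $\{\beta>z\}$ has at most $2^n/z$ points. Applying the isoperimetric inequality for $z\ge\sqrt K/2$, the right side is at least
$$\Big(\frac n8-1\Big)2^{-n}\sum_y\Big[\beta(y)-\frac{\sqrt K}2\Big]_+\ \ge\ \frac12\Big(\frac n8-1\Big)2^{-n}\sum_y\beta(y)\mathbf 1\{\beta(y)>\sqrt K\}.$$
Taking expectations and using Step 2 gives $\sum_e\mathbb EY_e\ge(n/8-1)/12\ge n/100$. So $\mathbb EY_e\ge1/100$ for some $e$.

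*Step 4: the same bit is exposed when its column is the label.* Let $p$ be the column containing this bit. By (14) and Lemma 5(2),
$$\mathbb E[\rho_pY_e\mathbf 1\{a\text{ good}\}]\ge1/100-4\eta-\eta'.$$
Since $\mathbb E\rho_p\le1+\eta$, some good $a$ with $\psi(a)=p$ has $\mathbb E[Y_e\mid a]\ge1/200$.

Let $a'$ be $a$ with this bit changed. The stopping rule $\sigma_i$ is the same function of the messages for $a$ and $a'$. By Lemma 2, $\beta(a_i+e)/\beta(a_i)$ is the likelihood ratio of the two stopped message sequences. Hence $\mathbb E[Y_e\mid a]$ is their total variation distance, which is at most the distance between the two laws of $o^{1:T}$. ∎
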